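# Reciprocal Rank at the Rest Points of λ-Functions: A Tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a query with $n$ documents, random binary labels and $r$ learned scores per document, we show that no λ-function can guarantee more than a fraction $(1+o(1))\,r/\ln\ln n$ of the best mean reciprocal rank, at all of its rest points and for all label distributions, however the scores are turned into a ranking. A smooth convex cost with a randomized ranking attains this fraction whenever $r=o(\ln\ln n)$.

## 1 Introduction

We study the limits of training a ranker by specifying its gradients. This is the LambdaRank framework of Burges [2]: one writes down a *λ-function*, which says how each score should move given the labels, and no cost function need be written down. Burges gave conditions under which a cost nevertheless exists and is convex. He left open how to choose the λ-function for a given ranking measure. We settle this question asymptotically for one of his four measures, the mean reciprocal rank, when a λ-function is judged by the worst point at which its gradients balance.

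The task is the following. A query returns $n$ documents, indexed by $[n]=\{1,\dots,n\}$. Users who issue the same query may want different things, so the set of relevant documents is a random nonempty set $Y\subseteq[n]$, with distribution $p$. We write $\mathcal Y$ for the collection of nonempty subsets. The learner produces an output $s\in\mathbb R^d$. Usually $d=n$, but we also allow $d=rn$, that is, $r$ scores per document. A *decoder* $\pi$ maps $s$ to a ranking, which may be random. Sorting is one decoder, but any map is allowed.

A λ-function is any map $\lambda:\mathbb R^d\times\mathcal Y\to\mathbb R^d$. We give the learner unlimited data and capacity, so training moves $s$ freely along the mean gradient $\mathbb E_p\lambda(s,Y)$. We call $s$ a *rest point* for $p$ if

$$\mathbb E_p\,\lambda(s,Y)=0. \tag{1}$$

If $\lambda=-\nabla_s C$ for a convex cost $C$, the rest points are exactly the global minima of the expected cost.

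## 2 Ranking Measures and Guarantees

The reciprocal rank $\mathrm{RR}(\sigma,Y)$ of a ranking $\sigma$ is $1/t$, where $t$ is the position of the first document that lies in $Y$. For a random ranking we use the same symbol for the expected value. The mean reciprocal rank (MRR) and its optimum are

$$M_p(\sigma)=\mathbb E_p\,\mathrm{RR}(\sigma,Y),\qquad M_p^*=\max_\sigma M_p(\sigma).$$

A λ-function and a decoder *guarantee the fraction* $\rho$ if every $p$ has a rest point, and every rest point $s$ of every $p$ satisfies $M_p(\pi(s))\ge\rho M_p^*$. Let $\rho(n,r)$ be the supremum of the fractions that can be guaranteed with $d=rn$ outputs.

For two of the other measures in [2], Winner Takes All and NDCG, one score per document guarantees the fraction 1. It suffices to regress on the relevance, or on the normalized gain, and then to sort [12]. MRR differs because it rewards diversity [6]. Suppose that $Y=\{1,2\}$ with probability $0.6$, and $Y=\{3\}$ otherwise. Sorting by probability of relevance puts document 3 last and earns about $0.73$, while the order $1,3,2$ earns $0.8$.

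## 3 How Many Scores Does Reciprocal Rank Need?

Several obstacles to optimizing such measures exactly are known. Calauzènes, Usunier and Gallinari [3] showed that convex costs, followed by sorting, are not calibrated for the expected reciprocal rank, a graded form of MRR. Calauzènes and Usunier [4] showed that calibrated non-convex costs for such measures have bad local minima.

For general decoders, the closest work is that of Ramaswamy and Agarwal [11], and of Finocchiaro, Frongillo and Waggoner [8]. They bound the number of outputs of a calibrated convex cost by observing that a condition such as (1) places only $d$ linear constraints on $p$. We start from their observation. Their bounds concern exact optimality, which an arbitrarily small change in $p$ can destroy, so they do not say how much is lost.

Approximation can be much cheaper than exactness. Struminsky et al. [14] give guarantees for certain inconsistent costs. Zhang [15] shows that the Jaccard measure needs exponentially many outputs for exactness but only polynomially many for a fixed additive error, and leaves matching lower bounds for approximation open. We know of no earlier bound on the number of outputs needed to approximate MRR within a given factor.

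Can a well-chosen λ-function, perhaps one with no underlying cost, guarantee even one percent of the best MRR with one score per document? For long enough lists it cannot.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a distribution $p_0$ on $\mathcal Y$, of full support, with the following property. For every $d\ge n$, every map $f:\mathcal Y\to\mathbb R^d$ and every random ranking $\pi$, there is a distribution $p$ with*

$$\mathbb E_p f=\mathbb E_{p_0}f\qquad\text{and}\qquad M_p(\pi)\le(1+\varepsilon)\,\frac{d}{n\ln\ln n}\,M_p^*. \tag{2}$$

**Theorem 2.** *For every integer $r$ with $1\le r\le\frac12\ln\ln n$, there is a nonnegative, twice continuously differentiable, convex cost on $\mathbb R^{rn}$ whose λ-function, with a randomized decoder, guarantees the fraction $r/(\ln\ln n+5r)$.*

The two bounds agree, including the leading constant.

**Corollary 1.** *If $r\ge1$ and $r=o(\ln\ln n)$, then*

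$$\rho(n,r)=(1+o(1))\,\frac{r}{\ln\ln n}.$$

*For all $r\ge1$ and large $n$, $\rho(n,r)=\Theta(\min\{1,r/\ln\ln n\})$. Both statements remain true if only λ-functions of smooth convex costs are allowed.*

*Proof.* For the upper bounds, take a rest point $s$ for $p_0$, and apply Theorem 1 to $f=\lambda(s,\cdot)$ and the ranking $\pi(s)$. Then $s$ is also a rest point for $p$. The lower bounds follow from Theorem 2. When $r>\frac12\ln\ln n$, we use only $\lfloor\frac12\ln\ln n\rfloor$ scores per document, which guarantees at least $1/9$. ∎

Thus $\Theta(\ln\ln n)$ scores per document are necessary and sufficient to guarantee a constant fraction. Moreover, for $r=o(\ln\ln n)$, nothing is lost to first order by imposing the two conditions of [2], that a cost exists and that it is convex.

The bound also covers convex costs that are not differentiable, or that do not attain their infimum.

**Corollary 2.** *Let $n,\varepsilon,d$ be as in Theorem 1, let $C(\cdot,Y):\mathbb R^d\to[0,\infty)$ be convex for each $Y$, and write $C_p=\mathbb E_pC(\cdot,Y)$. For every decoder $\pi$ there are a distribution $p$ and a sequence $s_k$ with $C_p(s_k)\to\inf C_p$ and*

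$$\limsup_k M_p(\pi(s_k))\le(1+\varepsilon)\,\frac d{n\ln\ln n}\,M_p^*.$$

*Proof.* Let $s_k$ minimize $C_{p_0}(s)+\|s\|^2/k$. By the sum rule, there are subgradients $f_k(Y)$ of $C(\cdot,Y)+\|\cdot\|^2/k$ at $s_k$ with $\mathbb E_{p_0}f_k=0$. Apply Theorem 1 to $f_k$ and $\pi(s_k)$ to obtain $p_k$. Then $s_k$ also minimizes $C_{p_k}(s)+\|s\|^2/k$.

Pass to a subsequence on which $p_k\to p$. For every $u$ we have $\limsup C_{p_k}(s_k)\le C_p(u)$. Since $C\ge0$ and $p\le(1+o(1))p_k$ pointwise, it follows that $C_p(s_k)\to\inf C_p$. Finally $M_{p_k}\to M_p$ uniformly over rankings, so (2) passes to the limit. ∎

The upper bounds carry over to the expected reciprocal rank [5]. If the lowest grade never satisfies the user and the highest does so with probability $\theta>0$, then on labelings with just these two grades that measure lies between $\theta\,\mathrm{RR}$ and $\mathrm{RR}$. So (2) holds for it with an extra factor $1/\theta$.

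The results have three limitations.

- For a general λ-function, the bad rest point need not be stable, and training need not reach it. It is Lyapunov stable if $\lambda$ is smooth and $-\partial\lambda/\partial s$ is everywhere positive semidefinite, symmetric or not, since the distance to a rest point then never increases along the flow.
- The decoder in Theorem 2 is random. We do not claim the same fraction for deterministic decoders.
- Theorem 1 is asymptotic. At practical list lengths, only Theorem 2 gives numerical information.

The idea behind Theorem 1 is as follows. The distribution $p_0$ mixes $J$ populations of users, where $J$ is of order $\ln\ln n$. The populations find relevant documents at very different rates, and they contribute equally to MRR. There are then $nJ$ quantities to keep track of, namely how often each document is relevant within each population. We show that $d$ linear constraints cannot stop some of these from being inflated by a factor of about $nJ/d$. We then repeat the inflation until there are enough good documents to fill the top of a ranking. Section 4 supplies the linear algebra, Section 5 constructs $p$, and Section 6 proves Theorem 2.

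## 4 Covering Sparse Sets from a Subspace

Suppose that we must dominate the indicator of a sparse random subset of $[N]$ by a vector from a $D$-dimensional subspace. One way is to split $[N]$ into $D$ equal groups and take every group that the set meets. This costs about $N/D$ per element. We show that, asymptotically, no subspace does better.

In this Section $N$ is large, $\ell=\ln N$, and the constants in $O(\cdot)$ are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is its dual, the sum of the singular values. We write $t_+=\max(t,0)$. The first Lemma rests on the familiar device of bounding rank by means of a trace (see, for example, [1]).

**Lemma 1.** *Let $W\subseteq\mathbb R^N$ be a subspace of dimension $D$, and let $c\in[0,1]^N$. There are a vector $a\in[0,\ell]^N$ and an $N\times N$ matrix $R$ with $\|R\|\le\ell$ such that*

$$R_{xy}\le1\ \text{ for all }x,y,\qquad a_yw_y=\sum_xR_{xy}w_x\ \text{ for all }y\text{ and all }w\in W, \tag{3}$$

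*and such that $v=\sum_ya_yc_y$ satisfies*

$$\sum_y\sqrt{c_y}\le\sqrt{\Big(D+\frac v{\sqrt\ell}\Big)\Big(v+\frac N{\sqrt\ell}\Big)}+\sqrt{\frac{Nv}\ell}. \tag{4}$$

*Proof.* Choose $(a,R)$ to maximize $v$ subject to (3), within the compact convex set given by $a\in[0,\ell]^N$ and $\|R\|\le\ell$. The pair $(0,0)$ is feasible. As multipliers for (3), take a matrix $Q$ with nonnegative entries and a matrix $G$ whose columns lie in $W$. The Lagrangian is

$$\sum_ya_y(c_y-G_{yy})+\sum_{x,y}G_{xy}R_{xy}+\sum_{x,y}Q_{xy}(1-R_{xy}).$$

It is affine in $(a,R)$ and in $(G,Q)$. Both range over convex sets, the first of which is compact, so the minimax theorem [13] lets us exchange the maximum and the infimum:

$$v=\inf_{G,Q}\Big[\sum_{x,y}Q_{xy}+\ell\sum_y(c_y-G_{yy})_++\ell\,\|G-Q\|_*\Big].$$

Fix $A>v$, and take $G,Q$ for which the bracket is at most $A$. Since $\sum_y|G_{yy}-Q_{yy}|\le\|G-Q\|_*$, we have $\sum_y(c_y-Q_{yy})_+\le A/\ell$. Hence, by Cauchy–Schwarz,

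$$\sum_y\sqrt{c_y}\le\sum_y\sqrt{Q_{yy}}+\sqrt{NA/\ell}. \tag{5}$$

Put $\alpha_x=\ell^{-1/2}+\sum_yQ_{xy}$ and $\beta_y=\ell^{-1/2}+\sum_xQ_{xy}$. Let $\hat Q$ and $\hat G$ be obtained from $Q$ and $G$ by dividing entry $(x,y)$ by $\sqrt{\alpha_x\beta_y}$. For unit vectors $u,u'$,

$$|u^\top\hat Qu'|^2\le\Big(\sum_{x,y}Q_{xy}\frac{u_x^2}{\alpha_x}\Big)\Big(\sum_{x,y}Q_{xy}\frac{u_y'^2}{\beta_y}\Big)\le1,$$

so $\|\hat Q\|\le1$. (This is Schur's test.) Also $\|\hat G-\hat Q\|_*\le\sqrt\ell\,\|G-Q\|_*\le A/\sqrt\ell$.

Let $\Pi$ be the orthogonal projection onto the column space of $\hat G$. It has rank at most $D$, and $(I-\Pi)\hat G=0$. Therefore

$$\operatorname{tr}\hat Q=\operatorname{tr}(\Pi\hat Q)+\operatorname{tr}\big((I-\Pi)(\hat Q-\hat G)\big)\le D+A/\sqrt\ell.$$

Since $\sum_y\alpha_y=\sum_y\beta_y\le A+N/\sqrt\ell$, Cauchy–Schwarz gives

$$\Big(\sum_y\sqrt{Q_{yy}}\Big)^2\le\operatorname{tr}\hat Q\cdot\sum_y\sqrt{\alpha_y\beta_y}\le\Big(D+\frac A{\sqrt\ell}\Big)\Big(A+\frac N{\sqrt\ell}\Big).$$

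Insert this in (5), and let $A$ decrease to $v$. ∎

Let $\mathbb P_\tau$ be the law of a subset of $[N]$ that contains each element independently with probability $\tau$. The next Lemma allows a very large departure from this law, which is what will let us apply it repeatedly.

**Lemma 2.** *Let $N^{-1/10}\le\tau\le\ell^{-13}$, let $K_1,\dots,K_N\ge1$, and let $W\subseteq\mathbb R^N$ be a subspace of dimension $D$. Suppose that a random set $Z\subseteq[N]$ and a random vector $w\in W$ satisfy:*

1. *$\mathbb P(Z=T)\le\exp(N^{3/4})\,\mathbb P_\tau(T)$ for every $T\subseteq[N]$;*
2. *$w\ge\mathbf 1_Z$ in every coordinate;*
3. *$\mathbb E\,w_x\le\tau K_x$ for every $x$.*

*Then $\sum_x1/K_x\le D+O(N\ell^{-1/4})$.*

*Proof.* Put $S=\sum_x1/K_x\le N$ and $c_x=K_x^{-2}$. Let $W'$ be the image of $W$ when each coordinate $x$ is multiplied by $c_x$. Take $a,R,v$ from Lemma 1, applied to $W'$ and $c$. For $T\subseteq[N]$ define

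$$F(T)=\inf_{g\in W',\ g\ge0}\Big[\sum_xg_x+\ell\sum_{y\in T}(c_y-g_y)_+\Big].$$

The choice $g_x=c_xw_x$ shows that

$$\mathbb E\,F(Z)\le\tau S. \tag{6}$$

We bound $F$ from below, first under $\mathbb P_\tau$ and then under the law of $Z$.

Call an entry of $R$ *heavy* if its absolute value exceeds $\ell^{-2}$. Rows and columns of $R$ have Euclidean norm at most $\ell$, so each has at most $\ell^6$ heavy entries. Say that two columns *conflict* if some row has a heavy entry in both. Each column conflicts with at most $\ell^{12}$ others.

Draw $T$ from $\mathbb P_\tau$, and let $z_y$ indicate that $y\in T$. Let $\xi_y$ indicate that $T$ contains no $y'<y$ which conflicts with $y$. Put $u_y=\xi_y(z_y-\tau)$, and consider $\sum_yR_{xy}u_y$ for a fixed row $x$.

At most one heavy entry of the row has $\xi_yz_y=1$. Since $R_{xy}\le1$ and $|R_{xy}|\le\ell$, the heavy entries contribute at most $1+\tau\ell^7$.

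For each other entry put $X_y=\ell^2R_{xy}u_y$, so that $|X_y|\le1$. Given $z_1,\dots,z_{y-1}$, this variable has mean zero and second moment at most $\tau\ell^4R_{xy}^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb E_\tau\exp(\sum_yX_y)\le\exp(\tau\ell^6)\le e$. So these entries contribute more than $3/\ell$ with probability at most $e^{1-3\ell}=e/N^3$.

Thus, except with probability $e/N^2$, every row satisfies $\sum_yR_{xy}u_y\le1+4/\ell$. In that case (3) gives, for every nonnegative $g\in W'$,

$$\sum_y\xi_yz_ya_yg_y=\sum_xg_x\sum_yR_{xy}u_y+\tau\sum_y\xi_ya_yg_y\le\Big(1+\frac5\ell\Big)\sum_xg_x.$$

Since $c_y\le g_y+(c_y-g_y)_+$ and $a_y\le\ell$, it follows that

$$\sum_y\xi_yz_ya_yc_y\le(1+5/\ell)\,F(T).$$

The left side is always at most $v$, and its mean is at least $\tau(1-\tau\ell^{12})v$. Therefore

$$\mathbb E_\tau F\ge\frac{\tau(1-1/\ell)-e/N^2}{1+5/\ell}\,v=\big(1-O(1/\ell)\big)\tau v. \tag{7}$$

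Changing one $z_y$ changes $F$ by at most $\ell$. McDiarmid's inequality [9] then states that $\mathbb P_\tau(F\le\mathbb E_\tau F-t)\le\exp(-2t^2/(N\ell^2))$. Take $t=\ell N^{7/8}$. By the first hypothesis, the same event has probability at most $\exp(-N^{3/4})$ for $Z$. As $F\ge0$,

$$\mathbb E\,F(Z)\ge\big(1-e^{-N^{3/4}}\big)\,\mathbb E_\tau F-\ell N^{7/8}.$$

Together with (6), (7) and $\tau\ge N^{-1/10}$, this gives $v\le S+O(N/\ell)$, and in particular $v=O(N)$. Squaring (4), and using $D\le N$, we find

$$S^2\le Dv+O(N^2/\sqrt\ell)\le DS+O(N^2/\sqrt\ell).$$

Hence $S\le D+O(N\ell^{-1/4})$. ∎

## 5 Hiding Good Documents from a λ-Function

We now prove Theorem 1. Fix $\eta\in(0,1/10)$ with $(1-4\eta)^{-1}\le1+\varepsilon$. Every $o(1)$ below refers to $n\to\infty$ with $\eta$ fixed, and is uniform in all other quantities.

Let $m_0<m_1<\dots<m_J$ be the numbers of the form $2^{\lceil(1+\eta)^i\rceil}$, with $i$ a positive integer, that lie in $[(\ln n)^{14},n^{1/3}]$. For large $n$,

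$$J=(1+o(1))\frac{\ln\ln n}{\ln(1+\eta)},\qquad\frac{\ln m_j}{\ln m_{j-1}}=1+\eta+o(1),\qquad m_0\le(\ln n)^{29}. \tag{8}$$

Put $q_j=1/\ln m_j$ and $k_j=m_j/m_0$. The $k_j$ are distinct powers of two.

We work with unnormalized measures on the set $\Omega$ of pairs $(j,Y)$, where $1\le j\le J$ and $Y\subseteq[n]$ may be empty. We set $\mathrm{RR}(\sigma,\emptyset)=0$. *Population* $j$ is the set $\Omega_j$ of pairs with first entry $j$, and $A_{ij}=\{(j,Y):i\in Y\}$ is the part of it that finds document $i$ relevant. A measure on $\Omega$ *induces* a distribution on $\mathcal Y$ if we forget $j$, discard the empty set and normalize.

Let $\mu_0$ give population $j$ total mass $m_jq_j$. Within that population, let each document be relevant independently with probability $1-e^{-1/m_j}$. Let $p_0$ be the induced distribution, which has full support.

In population $j$, each position of a ranking holds the first relevant document with probability at most $1/m_j$. Positions beyond $m_j$ contribute at most $1/m_j$ to the mean reciprocal rank. So every ranking $\sigma$ satisfies

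$$\int\mathrm{RR}(\sigma,Y)\,d\mu_0\le\sum_{j=1}^Jq_j(\ln m_j+2)=(1+o(1))J. \tag{9}$$

Now let $f$ and $\pi$ be given. Subtract $\mathbb E_{p_0}f$ from $f$, and set $f(\emptyset)=0$, so that $\int f\,d\mu_0=0$. Let $V$ be the space of functions on $\Omega$ spanned by the $d$ coordinates of $f$, the function $\mathrm{RR}(\pi,Y)$, and the indicators of the $J$ populations. Call two measures *equivalent* if they give the same integral to every function in $V$.

**Lemma 3.** *Let $n$ be large, and let $K_1,\dots,K_J\in[1,J^2]$ satisfy $n\sum_j1/K_j\ge(1+\eta)d$. Let $\nu$ be a nonnegative measure on $\Omega$ with*

$$\nu\le n^{2n^{1/3}}\mu_0,\qquad\nu(\Omega_j)\ge\Big(1-\frac1{\ln n}\Big)m_jq_j\ \text{ for all }j. \tag{10}$$

*Then there are a pair $(i,j)$ and a measure $\nu'$, equivalent to $\nu$, with $0\le\nu'\le n^2\nu$ and $\nu'(A_{ij})\ge K_jq_j$.*

*Proof.* Suppose not. By linear programming duality, the largest value of $\nu'(A_{ij})/q_j$ over the allowed measures $\nu'$ is

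$$\min_{g\in V}\Big[\int g\,d\nu+n^2\int\big(\mathbf 1_{A_{ij}}/q_j-g\big)_+\,d\nu\Big].$$

By assumption this is less than $K_j$. Let $g_{ij}$ be a minimizer, and put $e_{ij}=(\mathbf 1_{A_{ij}}/q_j-g_{ij})_+$. Since $e_{ij}\ge0$ and $g_{ij}+e_{ij}\ge\mathbf 1_{A_{ij}}/q_j\ge0$, we have

$$\int g_{ij}\,d\nu<K_j,\qquad\int e_{ij}\,d\nu<\frac{K_j}{n^2-1}.$$

Define $h_{ij}=g_{ij}+\sum_{i',j'}e_{i'j'}$. Then

$$h_{ij}\ge\mathbf 1_{A_{ij}}/q_j,\qquad\int h_{ij}\,d\nu\le K_j+\frac{nJ^3}{n^2-1}=(1+o(1))K_j. \tag{11}$$

All the $h_{ij}$ lie in the span of $V$ and one further function. So, with $N=nJ$, the vectors $h(\omega)=(h_{ij}(\omega))_{i,j}$, for $\omega\in\Omega$, span a subspace $W\subseteq\mathbb R^N$ of dimension at most $d+J+2$.

For each $j$, draw $k_j$ points from $\nu$ conditioned on $\Omega_j$, with all draws independent. Let $Z$ be the set of pairs $(i,j)$ for which some drawn point lies in $A_{ij}$. Let $w\in W$ be the sum of $q_jh(\omega)$ over the drawn points $\omega=(j,Y)$. Put $\tau=1-e^{-1/m_0}$, which lies in the range required by Lemma 2. We check the three hypotheses of that Lemma.

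If we had drawn from $\mu_0$ instead of $\nu$, then $Z$ would have law exactly $\mathbb P_\tau$, because $k_j/m_j=1/m_0$. There are at most $2m_J/m_0\le n^{1/3}$ draws. By (10), each has density at most $2n^{2n^{1/3}}$ with respect to the corresponding draw from $\mu_0$. The joint density is therefore at most $\exp(O(n^{2/3}\ln n))\le\exp(N^{3/4})$. This is the first hypothesis.

The second, $w\ge\mathbf 1_Z$, follows from (11). For the third, (10) and (11) give

$$\mathbb E\,w_{ij}=\sum_{j'}\frac{k_{j'}q_{j'}}{\nu(\Omega_{j'})}\int_{\Omega_{j'}}h_{ij}\,d\nu\le(1+o(1))\frac{K_j}{m_0}=(1+o(1))\,\tau K_j.$$

Lemma 2, with each $K_j$ enlarged by this factor $1+o(1)$, now yields

$$(1-o(1))\,n\sum_j\frac1{K_j}\le d+J+2+O\big(nJ(\ln n)^{-1/4}\big)=(1+o(1))\,d,$$

where we used $d\ge n$. For large $n$ this contradicts the assumption on the $K_j$. ∎

*Proof of Theorem 1.* Put $\Gamma=(n\ln\ln n)/d$. If $\Gamma\le1$ we may take $p=p_0$, so assume $\Gamma>1$. Put

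$$B=\frac{nJ^2}{(1+\eta)d}\le J^2.$$

We maintain a measure $\nu$, initially $\mu_0$, and an integer *level* $K_j$ for each population, initially 1. As long as $\sum_jK_j\le B$, we repeat the following steps.

1. Obtain $(i,j)$ and $\nu'$ from Lemma 3.
2. Split off from $\nu'$ a measure of mass exactly $K_jq_j$ supported on $A_{ij}$. Set this *piece* aside, label it with document $i$, and let $\nu$ be what remains of $\nu'$.
3. If population $j$ has now supplied $k_j$ pieces at its current level, increase $K_j$ by one.

We must check that Lemma 3 applies in every round. We have $K_j\le B\le J^2$, and

$$\sum_j\frac1{K_j}\ge\frac{J^2}{\sum_jK_j}\ge\frac{(1+\eta)d}n.$$

Population $j$ supplies at most $J^2k_j$ pieces. So there are at most $2J^2m_J/m_0\le n^{1/3}$ rounds, and each multiplies $\nu$ by at most $n^2$ at any point. This gives the first half of (10). Equivalent measures give each population the same mass, so population $j$ loses mass only to its pieces. These have total mass at most $J^4k_jq_j\le m_jq_j/\ln n$, which gives the second half.

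The process therefore stops, with $\sum_jK_j>B$. Let $\mu$ be the sum of the final $\nu$ and all the pieces. It is equivalent to $\mu_0$, so by (9),

$$\int f\,d\mu=0,\qquad0<\int\mathrm{RR}(\pi,Y)\,d\mu\le(1+o(1))J. \tag{12}$$

We now exhibit a much better ranking $\sigma$. For $j=1,\dots,J$ in turn, if $K_j\ge2$, list the labels of the $k_j$ pieces that population $j$ supplied at level $K_j-1$. Skip any document that is already listed, and put the unlisted documents last.

The label of the $a$'th such piece of population $j$ is at position at most $k_1+\dots+k_{j-1}+a\le2k_{j-1}-1+a$. That document is relevant everywhere on the piece, and the piece has mass $(K_j-1)q_j$. Hence

$$\begin{aligned}
\int\mathrm{RR}(\sigma,Y)\,d\mu&\ge\sum_j(K_j-1)\,q_j\sum_{a=1}^{k_j}\frac1{2k_{j-1}-1+a}\\
&\ge\sum_j(K_j-1)\,q_j\ln\frac{m_j}{2m_{j-1}}\\
&\ge\Big(\frac\eta{1+\eta}-o(1)\Big)(B-J),
\end{aligned}$$

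where the last step uses (8).

Let $p$ be the distribution induced by $\mu$. By (12), $\mathbb E_pf=0$. By (8) and $\ln(1+\eta)\le\eta$, we have $B/J\ge(1-o(1))\,\Gamma/(\eta(1+\eta))$. Comparing the last display with (12), we conclude that for large $n$,

$$\frac{M_p^*}{M_p(\pi)}\ge(1-o(1))\frac\Gamma{(1+\eta)^2}-\eta\ge(1-4\eta)\,\Gamma.$$

This is (2). ∎

## 6 A Convex Cost that Meets the Bound

We now prove Theorem 2. The decoder samples documents, and uses a different block of $n$ scores for each range of positions. For $r=1$ this is essentially Plackett–Luce sampling, which is widely used in ranking (see, for example, [10]). We obtain a concave objective by replacing a product of miss probabilities with an exponential, as in the Poisson rounding of Dughmi, Roughgarden and Yan [7].

Put $\Delta=(\ln\ln n)/r\ge2$. Let $t_0=1$ and $t_b=\lceil\exp(e^{b\Delta})\rceil$ for $1\le b\le r$, so that $t_r=n$. With $z_b=\ln t_b$, we have $z_0=0$ and, for $b\ge1$,

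$$e^{b\Delta}\le z_b\le e^{b\Delta}+0.001,\qquad z_b>7,\qquad z_b\ge7z_{b-1}. \tag{13}$$

For $1\le t<n$, let $b(t)$ be the index $b$ with $t_{b-1}\le t<t_b$. Write the output as $s=(s^1,\dots,s^r)$ with $s^b\in\mathbb R^n$, and let $\mathcal X$ be the set of outputs for which every $s^b$ is a probability vector.

The decoder projects $s$ to the nearest point $x\in\mathcal X$. For $t=1,\dots,n-1$ it draws a document from $x^{b(t)}$, independently. It ranks the documents in order of first appearance, and puts those never drawn last.

Let $U_t(s,Y)=\sum_{t'\le t}\sum_{i\in Y}s_i^{b(t')}$, and define

$$\Phi(s,Y)=\sum_{t=1}^{n-1}\frac{e^{-U_{t-1}}-e^{-U_t}}t=\sum_{t=1}^{n-1}\gamma_t\big(1-e^{-U_t}\big), \tag{14}$$

where $\gamma_t=1/(t(t+1))$ for $t<n-1$ and $\gamma_{n-1}=1/(n-1)$. The second form shows that $\Phi$ is smooth and concave in $s$, at most 1, increasing in each $U_t$, and nonnegative on $\mathcal X$. For $x\in\mathcal X$, the first $t$ draws all miss $Y$ with probability at most $e^{-U_t}$. Therefore

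$$\mathrm{RR}(\pi(x),Y)\ge\Phi(x,Y). \tag{15}$$

**Lemma 4.** *For every $p$, we have $\max_{x\in\mathcal X}\mathbb E_p\Phi(x,Y)\ge M_p^*/(\Delta+4.6)$.*

*Proof.* Fix a block $b$, and put

$$g_b(z)=\max\{1,\ \min(z,z_b)-z_{b-1}-1\}.$$

Suppose that $x\in\mathcal X$ has $\sum_{i\in Y}x_i^b\ge1/k$ for an integer $k\ge t_{b-1}^2$. Lowering this sum to $1/k$, and the sums for the other blocks to zero, can only decrease $\Phi$. So

$$\Phi(x,Y)\ge\big(1-e^{-1/k}\big)\sum_{t=t_{b-1}}^{t_b-1}\frac{e^{-(t-t_{b-1})/k}}t\ge\frac{g_b(\ln k)}{k+1}. \tag{16}$$

For the last step, note that $1-e^{-1/k}\ge1/(k+1)$. Each term of the sum is at least $1/t-1/k$, so the terms with $t<\min(k,t_b)$ add up to at least $\min(\ln k,z_b)-z_{b-1}-1$. This exceeds 1 when $b\ge2$. When $b=1$, the first term alone equals 1.

For integers $k\in[t_{b-1}^2,t_b^2]$, define weights

$$\theta_k=\frac1{k\,g_b(\ln k)}\quad\text{if }k<t_b^2,\qquad\theta_k=\frac{k+1}{k\,g_b(\ln k)}\quad\text{if }k=t_b^2.$$

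They are chosen so that, for every integer $t$ in the same range, the following sum telescopes:

$$\sum_{k\ge t}\theta_k\,\frac{g_b(\ln k)}{k+1}=\frac1t. \tag{17}$$

The first weight is at most 1 and the last is at most $1/3$. Since $g_b$ is nondecreasing, the others add up to at most $\int_{2z_{b-1}}^{2z_b}dz/g_b(z)$. We bound this integral in two parts, using (13).

- Over $[z_b,2z_b]$ it equals $z_b/(z_b-z_{b-1}-1)\le1.2$.
- Over $[2z_{b-1},z_b]$ it equals $2+\ln(z_1-1)\le\Delta+2$ if $b=1$, and it equals $\ln\frac{z_b-z_{b-1}-1}{z_{b-1}-1}\le\Delta+1$ if $b\ge2$.

Hence $\sum_k\theta_k\le\Delta+4.6$.

Let $\sigma$ be an optimal ranking for $p$. For each block $b$, choose $k$ with probability proportional to $\theta_k$, and let $x^b$ be uniform on the first $\min(k,n)$ documents of $\sigma$.

Fix $Y$, and let $\mathrm{RR}(\sigma,Y)=1/t$. Then $t\in[t_{b-1}^2,t_b^2]$ for some $b$, and (16) applies whenever that block chooses $k\ge t$. By (17), the mean of $\Phi(x,Y)$ over the choice of $x$ is at least $\mathrm{RR}(\sigma,Y)/(\Delta+4.6)$. Averaging over $Y$ shows that some $x$ satisfies the claim. ∎

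*Proof of Theorem 2.* It remains to remove the constraint $s\in\mathcal X$. Define

$$H(s)=\sum_b\Big(\sum_is_i^b-1\Big)^2+\sum_{b,i}\big(-s_i^b\big)_+^3,\qquad C(s,Y)=1-\Phi(s,Y)+\kappa H(s).$$

The function $H$ is convex, twice continuously differentiable, and zero exactly on $\mathcal X$, and it tends to infinity with $\|s\|$. So for $\kappa>0$ the cost $C$ is nonnegative, convex and twice continuously differentiable, and every $p$ has a rest point.

Let $s$ be a rest point for $p$, so that it minimizes the expected cost. Comparing it with the points of $\mathcal X$ gives

$$H(s)\le1/\kappa,\qquad\mathbb E_p\Phi(s,Y)\ge\max_{x\in\mathcal X}\mathbb E_p\Phi(x,Y).$$

The compact sets $\{H\le1/\kappa\}$ shrink to $\mathcal X$ as $\kappa\to\infty$. We may therefore choose $\kappa$, depending only on $n$ and $r$, so that projecting any point of this set onto $\mathcal X$ changes each $\Phi(\cdot,Y)$ by at most

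$$\frac1n\Big(\frac1{\Delta+4.6}-\frac1{\Delta+5}\Big).$$

Since $M_p^*\ge1/n$, Lemma 4 and (15) give $M_p(\pi(s))\ge M_p^*/(\Delta+5)$, which is the stated fraction. ∎

The result has a simple reading in the mechanical picture of [2], where the λ's are forces. A system with $d$ coordinates is at rest when $d$ forces balance, so its being at rest certifies only $d$ linear facts about the users. To certify a constant fraction of the best MRR for every label distribution, on the order of $n\ln\ln n$ such facts are needed, whether or not the forces come from a potential.
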